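# An Optimal Convex Penalty for Grouping and Variable Selection with Arbitrarily Correlated Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex penalties are known to predict as well as exhaustive model search only under conditions on the design, and whole families of them fail for some correlated designs. We show that convexity is not the cause. For every design and every finite list of candidate models, such as those obtained by deleting and merging predictors, we construct a norm that does not depend on the response. The resulting penalized least squares estimate satisfies the oracle inequality of model selection with leading constant one. For $s$-sparse coefficients its risk is at most $(2+o(1))\sigma^2s\log(p/s)$ for every design, and the constant 2 cannot be lowered. The result extends to Gaussian designs with arbitrary known covariance and to generalized linear models. A second, explicit norm identifies the selection and grouping structure consistently, without an irrepresentable condition or an initial estimate. No efficient algorithm is claimed for either norm.

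KEY WORDS: Convex regularization; Correlation; Group identification; Log-concavity; Oracle inequality; Variable selection.

## 1 Introduction

Large collections of predictors tend to be strongly correlated. A regression on such data can be simplified by discarding some predictors and replacing others by their signed sums. Convex penalties are a popular way to do both, in part because their fitted values are 1-Lipschitz functions of the response. They thereby avoid the instability of subset search described by Breiman (1996). This paper asks how much accuracy must be given up in exchange.

Consider the regression model

$$\mathbf y=f+\epsilon ,$$

where the mean $f\in\mathbb R^n$ is to be approximated by $X\beta$, and $X$ is an $n\times p$ design with columns $\mathbf x_j$. A *model* is a linear subspace of coefficient vectors. Selection and grouping models are those defined by equations $\beta_j=0$ and $\beta_j=\pm\beta_k$.

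Let model $m$ have dimension $d_m$, and assign complexities $L_m$ with $\sum_m e^{-L_m}\le1$. Penalized search over the models has risk of the order of the best trade-off between squared bias and $\sigma^2(d_m+L_m)$ (Birgé and Massart, 2001). Exponential weighting achieves this with leading constant one and remainder $\sigma^2(d_m+4L_m)$ (Leung and Barron, 2006). For $s$-sparse coefficients both give the *fast rate* $\sigma^2s\log(ep/s)$, whatever the design. Neither is in general the solution of a convex penalized problem.

The known guarantees for convex penalties are weaker. The LASSO and SLOPE attain fast rates under restricted eigenvalue conditions (Bickel et al., 2009; Bellec et al., 2018). SLOPE attains the sharp constant for orthogonal and independent Gaussian designs (Su and Candès, 2016). Without such conditions the LASSO can be much slower (Dalalyan et al., 2017), as can every convex coordinate-separable penalty (Zhang et al., 2017). Consistent selection by the LASSO needs an irrepresentable condition (Zhao and Yu, 2006).

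A natural remedy is to let the penalty depend on the design. Extending the OSCAR of Bondell and Reich (2008), Sharma, Bondell and Zhang (2010) proposed the PACS penalty

$$\sum_jw_j|\beta_j|+\sum_{j<k}w_{jk(-)}|\beta_k-\beta_j|+\sum_{j<k}w_{jk(+)}|\beta_k+\beta_j| .$$

They suggested two ways of computing the weights from the correlations alone, one of them intended to put all the terms on an equal footing. Their oracle theorem, however, is for fixed $p$ and uses weights computed from the response.

The trace LASSO (Grave et al., 2011) is another design-dependent penalty. Adapting to the design is known to help under low treewidth (Kelner et al., 2021), with few outlying eigenvalues (Kelner et al., 2023), and for random supports (Chandrasekaran et al., 2025). For general designs the evidence has been negative. Kelner et al. (2021) constructed covariances for which every penalty of the form $\|A\beta\|_1$ needs $\Omega(p^{1/20})$ noiseless observations to recover some $O(\log p)$-sparse vector. This covers PACS with any weights determined by the covariance.

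These results leave open whether some design defeats *all* convex penalties. We prove that none does. The construction pursues the idea of equal footing: it gives each model a prescribed share of Gaussian measure on the boundary of the dual unit ball.

It is well known that the error of a convex estimate is controlled by the distance from the noise to a subdifferential (Chandrasekaran et al., 2012; Oymak and Hassibi, 2016). Traonmilin et al. (2024) study optimal convex penalties under related criteria. What is new here, to our knowledge, is a norm that makes this distance small at every point of an arbitrary finite union of subspaces.

Section 2 constructs the norm, and Section 3 gives its oracle properties together with the result on group identification. Section 4 treats generalized linear models. Section 5 gives two examples that delimit the results, and Section 6 is a discussion. Proofs are in the Appendix.

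## 2 The Core Penalty

### 2.1 Methodology

Let $H\ne\{0\}$ be the column space of $X$. For a subspace $V$ of $H$, let $P_V$ be the orthogonal projection onto $V$ and $V^\perp$ the orthogonal complement of $V$ within $H$. Let $\gamma_V$ be the standard Gaussian measure on $V$, which is a point mass if $V=\{0\}$.

Fix a finite list of models. Let $V_m\subseteq H$ be the image of model $m$ under $X$, and put $d_m=\dim V_m$ and $P_m=P_{V_m}$. We assume that the list contains the null model and that the $V_m$ span $H$. Choose finite complexities $L_m$ with

$$\sum_me^{-L_m}\le1,\qquad\text{and put}\qquad \Delta_m=2\left(d_m+\sqrt{d_mL_m}+L_m\right). \tag{1}$$

The list and the complexities may depend on $X$ in any way.

For a closed set $K\subseteq H$ and $x\in V_m$, define the *slice* of $K$ over $x$, and its measure, by

$$S_m(K,x)=\{w\in V_m^\perp:x+w\in K\},\qquad \mu_m(K,x)=\gamma_{V_m^\perp}\{S_m(K,x)\}.$$

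For $d_m\ge1$ let

$$\tau_m^2=1+2\sqrt{L_m/d_m}+2L_m/d_m,\qquad \rho_m(x)=\tau_m^{-d_m}\exp\{(1-\tau_m^{-2})\|x\|^2/2\}.$$

Thus $\rho_m$ is the density of $N(0,\tau_m^2I)$ on $V_m$ with respect to $\gamma_{V_m}$. Call a slice *thick* if

$$\mu_m(K,x)\ge e^{-L_m}\rho_m(x). \tag{2}$$

The dual ball of the penalty is obtained by repeatedly discarding slices that are not thick.

1. Start from $K^{(0)}=H$.
2. At step $t$, take the next model $m$ with $d_m\ge1$, cycling through the list. Let $K^{(t)}$ consist of those $z\in K^{(t-1)}$ for which the slice of $K^{(t-1)}$ over $P_mz$ is thick.
3. Put $K=\bigcap_tK^{(t)}$.

This is a Gaussian version of the familiar procedure that finds the core of a graph by deleting vertices of low degree. We call $K$ the *core*.

**Proposition 1.** *The core is compact, convex and symmetric, and contains a neighborhood of the origin in $H$. For every $z\in K$ and every $m$ with $d_m\ge1$, the slice of $K$ over $P_mz$ is thick.*

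It follows that $J(\theta)=\max_{z\in K}z^T\theta$ is a norm on $H$. The *core estimates* $\hat\beta$ are the minimizers of

$$\|\mathbf y-X\beta\|^2+2\lambda J(X\beta). \tag{3}$$

The penalty is a seminorm in $\beta$, and a norm if $X$ has full column rank. The fit $X\hat\beta$ is always unique.

### 2.2 Choosing the Weights

The following choice of weights $e^{-L_m}$ covers both selection and grouping. Let $\mathcal G$ be any collection of $N$ candidate groups, each coded as a vector in $\{0,\pm1\}^p$.

For example, let $r_{jk}$ denote the sample correlations. The *correlation neighborhoods* are the vectors with entries $\mathrm{sign}(r_{jk})1\{|r_{jk}|\ge t\}$, $k=1,\dots,p$, where $j$ and $t\in(0,1]$ vary. There are at most $p^2$ of them.

Give weight $1/4$ to the null model and $1/4$ to the full model. Give weight $2^{-s}/\{4\binom ps\}$ to each subset of $s\ge1$ predictors, and weight $2^{-k}/\{4\binom Nk\}$ to the span of each set of $k\ge1$ members of $\mathcal G$. Then (1) holds. Define

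$$\Lambda(x)=2\left\{1+\sqrt{\log(8ex)}+\log(8ex)\right\},$$

so that $\Lambda(x)=(2+o(1))\log x$ as $x\to\infty$. Since $\binom ps\le(ep/s)^s$, the subset models have $\Delta_m\le s\Lambda(p/s)$. Likewise the grouped models have $\Delta_m\le k\Lambda(N/k)$.

### 2.3 Geometric Interpretation of the Core Penalty

The subdifferential $\partial J(\theta)$ is the face of $K$ on which $z^T\theta$ is largest. If $\theta\in V_m$, then $z^T\theta$ depends on $z$ only through $P_mz$. The face therefore contains an entire slice, and that slice is thick. A set of appreciable Gaussian measure is close to a typical noise vector, however large the dimension. This gives the key bound.

**Proposition 2.** *Let $g\sim\gamma_H$. For every $m$ and every $\theta\in V_m$,*

$$E\,\mathrm{dist}^2\{g,\partial J(\theta)\}\le\Delta_m .$$

The angles between the $V_m$ do not enter, which is why correlation plays no role below.

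If the nonzero $V_m$ are the lines through the $\mathbf x_j$, then $K=\{z:|\mathbf x_j^Tz|\le w_j\text{ for all }j\}$ for certain weights $w_j$, and the fit is that of a weighted LASSO. Adding the lines through $\mathbf x_j\pm\mathbf x_k$ gives a weighted LASSO on the over-parameterized design of Sharma et al. (2010, Section 2.2.1). Models of higher dimension impose joint constraints, which in general cannot be expressed by pairwise weights.

### 2.4 Computation

The construction involves Gaussian integrals and visits every model in the list, so it is not a practical algorithm. An efficient version for all designs should not be expected, since sparse regression with ill-conditioned designs is hard under lattice assumptions (Gupte et al., 2024).

## 3 Oracle Properties

### 3.1 Fixed Designs

We make one assumption on the errors.

**(A)** $E\Phi(\epsilon)\le E\Phi(\sigma g)$ for every convex $\Phi:\mathbb R^n\to\mathbb R$, where $g\sim N(0,I_n)$.

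By Jensen's inequality, (A) holds for centered Gaussian errors with covariance at most $\sigma^2I$. It also holds, with $\sigma=B\sqrt{\pi/2}$, for independent centered errors bounded by $B$. Indeed, such an error is a conditional expectation of a symmetric $\pm B$ variable, which is in turn a conditional expectation of a $N(0,\pi B^2/2)$ variable.

**Theorem 1.** *(Oracle inequality). Assume (A) and let $\lambda\ge\sigma$. For every design $X$ and every $f\in\mathbb R^n$, the core estimates satisfy*

$$E\|X\hat\beta-f\|^2\le\min_m\left\{\|f-P_mf\|^2+\lambda^2\Delta_m\right\}.$$

*Moreover, for each $m$ and $t>0$, with probability at least $1-e^{-t^2/2}$,*

$$\|X\hat\beta-f\|^2\le\|f-P_mf\|^2+\lambda^2(\sqrt{\Delta_m}+t)^2 .$$

At $\lambda=\sigma$, the remainder is smaller than that of Leung and Barron (2006) whenever $L_m\ge2d_m$. The weights of Section 2.2 give the following at once.

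**Corollary 1.** *Assume (A), take $\lambda=\sigma$, and use the weights of Section 2.2. For every design and every $f=X\beta$:*

1. *If $\beta$ has at most $s$ nonzero entries, $1\le s\le p$, then $E\|X(\hat\beta-\beta)\|^2\le\sigma^2s\Lambda(p/s)$.*
2. *If $\beta$ is a linear combination of $k\ge1$ members of $\mathcal G$, then $E\|X(\hat\beta-\beta)\|^2\le\sigma^2k\Lambda(N/k)$.*

One penalty gives both bounds, with no knowledge of $s$ or $k$. As $s/p\to0$, the first bound is $(2+o(1))\sigma^2s\log(p/s)$. This is the minimax risk of an orthogonal design (Donoho et al., 1992), so no estimator has a smaller constant for all designs.

With correlation neighborhoods, the second bound is $O(\sigma^2k\log p)$. It holds even if every coefficient is nonzero and $p$ is far larger than $n$.

**Remark 1.** If $\epsilon\sim N(0,\sigma^2I)$, $f\in V_m$ and $\lambda=2\sigma$, the degrees of freedom of the fit also satisfy $\sigma^{-2}E(\epsilon^TX\hat\beta)\le\Delta_m$.

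### 3.2 Random Designs

Suppose now that the rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is known and positive definite. Construct $J$ as in Section 2.1 with $\Sigma^{1/2}$ in place of $X$, using a list and complexities that do not depend on the sample. Let $\hat\beta$ minimize

$$\|\mathbf y-X\beta\|+J(\Sigma^{1/2}\beta). \tag{4}$$

This criterion has no tuning parameter.

**Theorem 2.** *(Model error and exact recovery). Let $\mathbf y=X\beta+\epsilon$, where $\beta$ belongs to model $m$ and $\epsilon$ is any vector independent of $X$. Let $t>0$ and $D=\sqrt{\Delta_m}+t$, and suppose $n>1+D^2$. With probability at least $1-e^{-t^2/2}$, every minimizer of (4) satisfies*

$$\|\Sigma^{1/2}(\hat\beta-\beta)\|\le\frac{2D\|\epsilon\|}{n-1-D^2}.$$

Take $\beta$ to be $s$-sparse and $\|\epsilon\|^2\approx n\sigma^2$. The model error $(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)$ is then $O\{\sigma^2s\log(ep/s)/n\}$ once $n$ is a large multiple of $s\log(ep/s)$.

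Without noise, $(2+o(1))s\log(p/s)$ observations suffice for exact recovery, for every $\Sigma$. On the examples of Kelner et al. (2021), the core penalty therefore needs $O(\log^2p)$ observations, whereas every penalty $\|A\beta\|_1$ needs $\Omega(p^{1/20})$.

### 3.3 Group Identification

Let $\mathcal A$ record which of the quantities $\beta_j$, $\beta_k-\beta_j$ and $\beta_k+\beta_j$ are nonzero, and let $\mathcal A_n$ be the same record for $\hat\beta$. Sharma et al. (2010) obtain $P(\mathcal A_n=\mathcal A)\to1$ by using an initial estimate. Other ways around irrepresentable conditions change the loss (Jia and Rohe, 2012) or add a second step (Hejný et al., 2024). We show that a norm depending only on the design is enough.

Let $X$ have full column rank. Let $\mathcal V$ be the set of images under $X$ of all selection and grouping models, including $\{0\}$ and $H$. This set is closed under intersection. Put

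$$c=\max\{\|P_Wz\|:\ V,W\in\mathcal V,\ z\in V,\ z\perp V\cap W,\ \|z\|=1\}.$$

Then $c<1$. With $q=(1-c^2)/2$, define

$$K^\circ=\{z\in H:\|P_Vz\|^2\le1-q^{\dim V}\text{ for all }V\in\mathcal V\},\qquad J^\circ(\theta)=\max_{z\in K^\circ}z^T\theta .$$

This is a norm of latent group LASSO type (Obozinski et al., 2011), with particular weights.

**Theorem 3.** *(Consistency in structure identification). Let $p$ be fixed, and let the eigenvalues of $X^TX/n$ stay bounded away from zero and infinity. Suppose $f=X\beta$, $E(\epsilon)=0$ and $\mathrm{Var}(\epsilon)=\sigma^2I$. Let $\hat\beta$ minimize (3) with $J^\circ$ in place of $J$, where $\lambda=\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. Then $\lim_nP(\mathcal A_n=\mathcal A)=1$ for every $\beta$.*

Refitting the identified model by least squares therefore gives the oracle estimator with probability tending to one.

## 4 Extension to Generalized Linear Models

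Let the $y_i$ be independent, with densities proportional to $\exp\{y\eta_i-\phi(\eta_i)\}$ with respect to a common measure. The vector $\eta$ need not lie in $H$. Let $B$ be a closed interval in the interior of the natural parameter space, on which $\phi''\ge\kappa>0$. Assume that $H\cap B^n$ is nonempty, and let $\hat\theta=X\hat\beta$ minimize

$$\sum_{i=1}^n\{\phi(\theta_i)-y_i\theta_i\}+\lambda J(\theta)\qquad\text{over }\theta\in H\cap B^n .$$

Write $\mathrm{KL}(\eta,\theta)$ for the Kullback–Leibler divergence between the laws of $\mathbf y$ under $\eta$ and $\theta$.

**Theorem 4.** *(Oracle inequality for GLMs). Suppose $\epsilon=\mathbf y-E\mathbf y$ satisfies (A), and let $\lambda\ge\sigma$. For every design, every $m$ and every $\theta\in V_m\cap B^n$,*

$$E\,\mathrm{KL}(\eta,\hat\theta)\le\mathrm{KL}(\eta,\theta)+\frac{\lambda^2\Delta_m}{2\kappa}.$$

The norm is the same one as for least squares. In logistic regression one may take $\sigma=\sqrt{\pi/2}$ and any bounded $B$.

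## 5 Examples

The two examples below show that the results cannot be strengthened in two natural directions. In both, $\epsilon\sim N(0,\sigma^2I)$.

For a particular design, the minimax risk can be smaller than the fast rate. If $X$ has rank at least $s$, the minimax risk over $s$-sparse vectors is at least $\sigma^2s$. By Corollary 1, convexity therefore costs at most a factor of order $\log(ep/s)$. For $s=1$ this factor can actually occur.

**Proposition 3.** *Let $p=2^T$ and $n=T+1$. Let the columns of $X$ be $\mathbf x_\omega=(1,\omega_1/4,\dots,\omega_T/4^T)^T$, for $\omega\in\{\pm1\}^T$. Some estimator has prediction risk at most $30\sigma^2$ for all 1-sparse $\beta$. Every least squares estimator with a convex penalty not depending on $\mathbf y$ has worst-case prediction risk at least $(\sigma^2/2)\log_2p$ over these $\beta$.*

The second example explains why Theorems 1 and 3 use different norms.

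**Proposition 4.** *Let $n=p$ and $\tan\alpha=p^{-1/2}$ with $\alpha$ acute. For an orthonormal basis $e_0,\dots,e_{p-1}$, let $\mathbf x_0=e_0$ and $\mathbf x_j=e_0\cos\alpha+e_j\sin\alpha$. Consider (3) with any norm and any $\lambda>0$. Suppose that for each $j\ge1$, some noiseless response $a\mathbf x_j$ is fitted by a positive multiple of $\mathbf x_j$. Then the worst-case prediction risk over 1-sparse $\beta$ is at least $0.07\sigma^2(p-1)$.*

## 6 Discussion

For every design, a convex penalty fixed before the response is observed attains the risk bounds of exhaustive model search, for selection and for grouping. The known lower bounds for separable penalties and for penalties $\|A\beta\|_1$ therefore cannot be extended to all convex penalties.

This does not mean that convex estimates match the best estimator in every problem. Proposition 3 exhibits a logarithmic gap, and Celentano and Montanari (2022) exhibit gaps to Bayes-optimal methods when $n$ is proportional to $p$. The main question left open is computational: for which designs can the core be replaced by a body that satisfies Proposition 2 up to a constant and admits efficient projection?

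## Appendix

We use four known facts. In them, $g$ is a standard Gaussian vector with law $\gamma$.

**(F1)** (Prékopa, 1973). Marginals of log-concave functions are log-concave.

**(F2)** (Talagrand, 1996). The quadratic Wasserstein distance satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu,\gamma)$. Taking $\nu=\gamma(\cdot\mid S)$ gives

$$E\,\mathrm{dist}^2(g,S)\le2\log\{1/\gamma(S)\}$$

for every closed set $S$ of positive measure.

**(F3)** (Gaussian concentration). If $\Phi$ is $b$-Lipschitz, then $E\exp[v\{\Phi(g)-E\Phi(g)\}]\le e^{b^2v^2/2}$ for all real $v$. In particular, $\mathrm{Var}\,\Phi(g)\le b^2$.

**(F4)** (Gordon, 1988). Let $Z\in\mathbb R^{n\times p}$, $\xi\in\mathbb R^n$, $g\in\mathbb R^p$ and $\zeta\in\mathbb R$ have independent standard normal entries, and let $Q$ be continuous. Then

$$\min_{\|h\|=u}\max_{\|a\|=1}\{a^TZh+u\zeta+Q(a,h)\}$$

is stochastically at least as large as

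$$\min_{\|h\|=u}\max_{\|a\|=1}\{ua^T\xi+g^Th+Q(a,h)\}.$$

*Proof of Proposition 1.* We first show by induction that each $K^{(t)}$ is closed, convex and symmetric. Suppose $K^{(t-1)}$ has these properties, and that step $t$ treats model $m$.

The function $x\mapsto\mu_m(K^{(t-1)},x)$ is even, and it is log-concave by (F1). It is upper semicontinuous by the reverse Fatou lemma, because $K^{(t-1)}$ is closed. The list has at least two models, so $L_m>0$ and $\tau_m>1$. Hence $1/\rho_m$ is even, continuous and log-concave.

The set of $x$ satisfying (2) is a superlevel set of $\mu_m/\rho_m$, so it is closed, convex and symmetric. The set $K^{(t)}$ is the intersection of $K^{(t-1)}$ with the preimage of this set under $P_m$. This completes the induction, and $K$ inherits the three properties.

Next we bound the measure that is removed. If step $t$ treats model $m$, let

$$R_t=\{x\in V_m:\ 0<\mu_m(K^{(t-1)},x)<e^{-L_m}\rho_m(x)\}.$$

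By Fubini's theorem,

$$\gamma_H(K^{(t-1)}\setminus K^{(t)})=\int_{R_t}\mu_m(K^{(t-1)},x)\,d\gamma_{V_m}(x)\le e^{-L_m}\int_{R_t}\rho_m\,d\gamma_{V_m}.$$

After step $t$, the slice over each $x\in R_t$ is empty, and it stays empty. So the sets $R_t$ belonging to the same model are disjoint. Since $\int\rho_m\,d\gamma_{V_m}=1$, all the steps that treat model $m$ together remove measure at most $e^{-L_m}$. By (1),

$$\gamma_H(K)\ge1-\sum_{m:\,d_m\ge1}e^{-L_m}\ge\sum_{m:\,d_m=0}e^{-L_m}>0. \tag{5}$$

A symmetric convex set of positive measure contains a neighborhood of the origin.

Now let $z\in K$, $d_m\ge1$ and $x=P_mz$. The point $z$ survives every step. Hence $\mu_m(K^{(t-1)},x)\ge e^{-L_m}\rho_m(x)$ at each of the infinitely many steps $t$ that treat $m$. The slices $S_m(K^{(t-1)},x)$ decrease to $S_m(K,x)$, so this slice is thick.

It remains to prove boundedness. Drop the subscript $m$ and write $\mu=\mu_m(K,x)$. With $a=\sqrt{L/d}$, we have $\log\tau^2=\log(1+2a+2a^2)\le2a$. Taking logarithms in (2) gives

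$$(1-\tau^{-2})\|x\|^2+2\log(1/\mu)\le2L+d\log\tau^2\le d(\tau^2-1).$$

Divide by $1-\tau^{-2}\in(0,1)$ and use $\log(1/\mu)\ge0$ to obtain

$$\|x\|^2+2\log(1/\mu)\le d\tau^2=d+2\sqrt{dL}+2L. \tag{6}$$

In particular each $P_mK$ is bounded. Since the $V_m$ span $H$, the set $K$ is bounded. □

*Proof of Proposition 2.* If $d_m=0$, then $\theta=0$ and $\partial J(\theta)=K$. By (5) and (F2), $E\,\mathrm{dist}^2(g,K)\le2L_m=\Delta_m$.

Let $d_m\ge1$. Choose $z\in K$ that maximizes $z^T\theta$, and put $x=P_mz$ and $S=S_m(K,x)$. Every point of $x+S$ lies in $K$ and has the same inner product with $\theta$ as $z$ has. Hence $x+S\subseteq\partial J(\theta)$, and

$$\mathrm{dist}^2\{g,\partial J(\theta)\}\le\|P_mg-x\|^2+\mathrm{dist}^2(g-P_mg,S).$$

The first term has mean $d_m+\|x\|^2$. By (F2), the second has mean at most $2\log\{1/\mu_m(K,x)\}$. By (6), the total is at most $d_m+d_m\tau_m^2=\Delta_m$. □

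*Proof of Theorems 1 and 4.* The passage from Proposition 2 to an oracle inequality is the usual monotonicity argument, as in Koltchinskii et al. (2011) and Oymak and Hassibi (2016).

In both theorems, $\hat\theta=X\hat\beta$ minimizes $R(\theta)-\epsilon^T\theta+\lambda J(\theta)$ over a closed convex set $\mathcal C\subseteq H$ on which $R$ is $\kappa$-strongly convex. For Theorem 1, $R(\theta)=\|\theta-f\|^2/2$, $\mathcal C=H$ and $\kappa=1$. For Theorem 4, $R(\theta)=\mathrm{KL}(\eta,\theta)$ and $\mathcal C=H\cap B^n$.

Fix $\theta\in V_m\cap\mathcal C$ and let $h=\hat\theta-\theta$. By optimality, there is $\hat z\in\partial J(\hat\theta)$ with $\{\nabla R(\hat\theta)-\epsilon+\lambda\hat z\}^Th\le0$. For any $z\in\partial J(\theta)$, monotonicity of the subdifferential gives $\hat z^Th\ge z^Th$. Thus

$$\nabla R(\hat\theta)^Th\le(P_H\epsilon-\lambda z)^Th. \tag{7}$$

By strong convexity,

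$$R(\hat\theta)-R(\theta)\le\nabla R(\hat\theta)^Th-\frac\kappa2\|h\|^2\le\frac{\|P_H\epsilon-\lambda z\|^2}{2\kappa}.$$

Define $\Phi(v)=\mathrm{dist}\{P_Hv,\partial J(\theta)\}$ for $v\in\mathbb R^n$. Minimizing over $z$ gives

$$R(\hat\theta)\le R(\theta)+\frac{\lambda^2}{2\kappa}\Phi^2(\epsilon/\lambda). \tag{8}$$

The function $\Phi$ is nonnegative, convex and 1-Lipschitz. Since $\lambda\ge\sigma$, Jensen's inequality shows that (A) also holds with $\lambda$ in place of $\sigma$. Hence $E\Phi^2(\epsilon/\lambda)\le E\Phi^2(g)\le\Delta_m$ by Proposition 2. This proves Theorem 4. Taking $\theta=P_mf$ proves the first part of Theorem 1.

For $t>0$ the function $e^{t\Phi}$ is convex. By (A) and (F3),

$$Ee^{t\Phi(\epsilon/\lambda)}\le\exp(t\sqrt{\Delta_m}+t^2/2).$$

Markov's inequality gives $P\{\Phi(\epsilon/\lambda)>\sqrt{\Delta_m}+t\}\le e^{-t^2/2}$. With (8), this proves the second part. □

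*Proof of Remark 1.* With $\theta=f$ and $\lambda=2\sigma$, inequality (7) reads $\|h\|^2\le(P_H\epsilon-2\sigma z)^Th$. Therefore

$$\epsilon^Th\le2(P_H\epsilon-\sigma z)^Th-\|h\|^2\le\|P_H\epsilon-\sigma z\|^2 .$$

Minimize over $z\in\partial J(f)$, take expectations, and apply Proposition 2. □

*Proof of Theorem 2.* We combine Proposition 2 with the method of Thrampoulidis et al. (2014). Condition on $\epsilon$. The matrix $Z=X\Sigma^{-1/2}$ has independent standard normal entries. Let $\theta=\Sigma^{1/2}\beta$ and $F=\partial J(\theta)$, and define

$$\Psi(h)=\|\epsilon-Zh\|-\|\epsilon\|+\max_{z\in F}z^Th .$$

This function is convex and $\Psi(0)=0$. Since $\max_{z\in F}z^Th\le J(\theta+h)-J(\theta)$, every minimizer of (4) satisfies $\Psi(\hat h)\le0$, where $\hat h=\Sigma^{1/2}(\hat\beta-\beta)$. For $u>0$ put $M_u=\min_{\|h\|=u}\Psi(h)$. By convexity, $M_u>0$ implies $\|\hat h\|<u$.

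Write $\|\epsilon-Zh\|=\max_{\|a\|=1}a^T(\epsilon-Zh)$ and apply (F4) to $-Z$. Since $E\zeta=0$,

$$EM_u\ge E\|\epsilon+u\xi\|-\|\epsilon\|+E\min_{\|h\|=u}\max_{z\in F}(g+z)^Th .$$

By Proposition 2, the last term is at least $-uE\,\mathrm{dist}(-g,F)\ge-u\sqrt{\Delta_m}$. The variable $\|\epsilon+u\xi\|$ has second moment $\|\epsilon\|^2+nu^2$, and variance at most $u^2$ by (F3). Also, $M_u$ is a $u$-Lipschitz function of $Z$. So by (F3), with probability at least $1-e^{-t^2/2}$,

$$M_u\ge\sqrt{\|\epsilon\|^2+(n-1)u^2}-\|\epsilon\|-uD .$$

The right side is positive exactly when $u>u_0=2D\|\epsilon\|/(n-1-D^2)$.

Thus, for each $u>u_0$, the event that all minimizers have $\|\hat h\|<u$ has probability at least $1-e^{-t^2/2}$. These events decrease as $u\downarrow u_0$, and the theorem follows. □

*Proof of Theorem 3.* For $V\in\mathcal V$, let $K_V$ be the set of $z\in V$ such that $\|P_Uz\|^2\le1-q^{\dim U}$ for all $U\in\mathcal V$ with $U\subseteq V$. Clearly $K^\circ\subseteq K_V+V^\perp$. We claim that

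$$z+w\in K^\circ\qquad\text{whenever } z\in K_V,\ w\in V^\perp,\ \|w\|\le q^p/2. \tag{9}$$

The constraints indexed by $W\subseteq V$ hold because $P_Ww=0$. Let $W\not\subseteq V$, and put $U=V\cap W$. Then $U\in\mathcal V$ and $\dim U+1\le\dim W$. The vector $z'=z-P_Uz$ lies in $V$ and is orthogonal to $U$, and $P_Wz'$ is also orthogonal to $U$. Hence

$$\|P_Wz\|^2\le\|P_Uz\|^2+c^2\|z'\|^2=(1-c^2)\|P_Uz\|^2+c^2\|z\|^2\le1-2q^{\dim U+1}\le1-2q^{\dim W}.$$

So $\|P_Wz\|^2$ is at least $q^p$ below its bound $1-q^{\dim W}$. Both numbers lie in $[0,1]$, so their square roots differ by at least $q^p/2$. The triangle inequality now proves (9).

Let $V$ be the smallest member of $\mathcal V$ that contains $X\beta$, and suppose

$$\|P_H\epsilon\|\le\lambda q^p/2. \tag{10}$$

The residual $P_H\mathbf y-X\hat\beta$ is the projection of $P_H\mathbf y$ onto $\lambda K^\circ$. The projection of $P_H\mathbf y$ onto the larger set $\lambda K_V+V^\perp$ is $\lambda z+(P_H-P_V)\epsilon$ for some $z\in K_V$. By (9) and (10), this point lies in $\lambda K^\circ$, so the two projections agree. Therefore

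$$X\hat\beta=P_V\mathbf y-\lambda z\in V,\qquad \|X(\hat\beta-\beta)\|\le\|P_H\epsilon\|+\lambda\le2\lambda .$$

The first relation shows that every equation $\beta_j=0$ or $\beta_j=\pm\beta_k$ satisfied by $\beta$ is also satisfied by $\hat\beta$. The second gives $\|\hat\beta-\beta\|=O(\lambda_n/\sqrt n)\to0$. So for large $n$, no further equation of this kind is satisfied by $\hat\beta$. Thus (10) implies $\mathcal A_n=\mathcal A$ for large $n$.

It remains to show that (10) has probability tending to one. Note that

$$1-c^2=\min\frac{\mathrm{dist}^2(z,W)}{\mathrm{dist}^2(z,V'\cap W)},$$

where the minimum is over $V',W\in\mathcal V$ and $z\in V'\setminus W$. Replacing $X^TX$ by the identity changes each ratio by at most a factor equal to the condition number of $X^TX$. Hence $q$ is bounded away from zero. Since $E\|P_H\epsilon\|^2=p\sigma^2$ and $\lambda_n\to\infty$, Markov's inequality completes the proof. □

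*Proof of Proposition 3.* Take $\sigma=1$, and number the coordinates $0,\dots,T$. Write $f=a\mathbf x_\omega$ and $A_l=|a|4^{-l}$.

For the upper bound, estimate $f_0$ by $y_0$, and estimate $f_l$ by $|y_0|4^{-l}\mathrm{sign}(y_l)$ for $l\ge1$. The error in coordinate $l$ is at most $4^{-l}|\epsilon_0|$, plus $2A_l$ if the sign is wrong. The sign is wrong with probability at most $e^{-A_l^2/2}/2$. So the risk is at most

$$1+\sum_{l\ge1}\left\{2\cdot16^{-l}+4\min(A_l^2,\,8/A_l^2)\right\}\le1+\frac2{15}+8\sqrt8\cdot\frac{16}{15}<30 .$$

For the lower bound, recall that the fit $\hat\theta(\mathbf y)$ from a convex penalty is 1-Lipschitz in $\mathbf y$. Let $a>0$ and fix $l\ge1$. Let $\omega^+$ and $\omega^-$ agree except that $\omega_l^\pm=\pm1$. Let $\epsilon'$ be $\epsilon$ with coordinate $l$ negated. The responses $\mathbf y^+=a\mathbf x_{\omega^+}+\epsilon$ and $\mathbf y^-=a\mathbf x_{\omega^-}+\epsilon'$ are at distance $2|A_l+\epsilon_l|$.

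The two errors in coordinate $l$ are $e^\pm=\hat\theta_l(\mathbf y^\pm)\mp A_l$. On the event $-A_l\le\epsilon_l\le0$,

$$e^+-e^-\le2|A_l+\epsilon_l|-2A_l=2\epsilon_l\le0,$$

and so $(e^+)^2+(e^-)^2\ge2\epsilon_l^2$. It follows that $E(e^+)^2+E(e^-)^2\ge1-o(1)$ as $a\to\infty$. Averaging over $\omega$ and summing over $l$ shows that the average risk is at least $T/2-o(1)$. □

*Proof of Proposition 4.* Let $K'$ be $\lambda$ times the dual unit ball, and let $h_j=\max_{z\in K'}z^T\mathbf x_j$. Fix $j\ge1$. The residual of the assumed noiseless fit is a multiple of $\mathbf x_j$, and it lies in the face of $K'$ exposed by $\mathbf x_j$. So it equals $h_j\mathbf x_j$. Taking the inner product with $\mathbf x_0$ gives $h_j\cos\alpha\le h_0$.

Let $F$ be the face of $K'$ exposed by $\mathbf x_0$. Each $z\in F$ has $z_0=h_0$ and

$$h_0\cos\alpha+z_j\sin\alpha\le h_j\le h_0/\cos\alpha .$$

Hence $z_j\le h_0\tan\alpha=h_0/\sqrt p$.

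For $\mathbf y=a\mathbf x_0+\epsilon$, the error of the fit is $\epsilon-z^{(a)}$, where $z^{(a)}$ is the projection of $\mathbf y$ onto $K'$. We have $(\mathbf y-z^{(a)})^T(z-z^{(a)})\le0$ for all $z\in K'$. Dividing by $a$ shows that every limit point of $z^{(a)}$ as $a\to\infty$ lies in $F$. By Fatou's lemma, the worst-case risk is at least

$$E\,\mathrm{dist}^2(\epsilon,F)\ge h_0^2+(p-1)E(\epsilon_1-h_0/\sqrt p)_+^2 .$$

If $h_0\ge\sigma\sqrt p$, the first term is at least $\sigma^2p$. Otherwise the second term is at least $\sigma^2(p-1)E(\zeta-1)_+^2\ge0.07\sigma^2(p-1)$, where $\zeta$ is standard normal. □
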